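# Adversarial Training Prunes Weak Features in Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Chalasani et al. (2020) proved that one step of $\ell_\infty$-adversarial SGD shrinks the weights of weak features in expectation. Their theorem needs a 1-layer model, a convex loss and conditionally independent features. They left open both deep networks and the structure of the trained model. We address both questions for networks of any depth, width and number of classes whose first layer is fully connected. We call a group of features *weak* if their Tweedie-denoised values never exceed the attack radius in magnitude. Such features may predict the label and may depend on the other features. We prove that (1) the one-step inequality extends to deep networks without independence, up to a term that vanishes or helps once the first-layer biases are locally optimal; (2) with any positive weight decay, *every local minimizer* of the adversarial risk gives weak features zero weight, and hence zero attribution, and the threshold is sharp; and (3) at each fixed depth, noisy SGD makes these attributions arbitrarily small in polynomially many steps. Results (2) and (3) need no convexity, smoothness or overparameterization.

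## 1. Introduction

Adversarially trained networks (Madry et al., 2018) tend to have concise explanations: methods such as Integrated Gradients (IG; Sundararajan et al., 2017) give most features a negligible share of the prediction. Chalasani et al. (2020) observed this in deep networks and analyzed it in 1-layer ones.

Their setting has labels $y=\pm1$, class means $\mathbb E[x_i\mid y]=a_iy$, and loss $g(-y\langle w,x\rangle)$ with $g$ convex and non-decreasing. Suppose the features in $S$ are conditionally independent of the others given $y$. Their main theorem states that an SGD step $\Delta w$ against an $\ell_\infty$ adversary of radius $\varepsilon$ satisfies

$$\sum_{i\in S}w_i\,\mathbb E\Delta w_i\le \overline{g'}\sum_{i\in S}\big(a_iw_i-\varepsilon|w_i|\big),\tag{1}$$

where $\overline{g'}\ge0$ is the mean of $g'$ at the adversarial example. Weights of features with $|a_i|<\varepsilon$ are therefore pushed toward zero. The authors identify two gaps between (1) and the phenomenon it is meant to explain.

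**Depth.** The proof uses convexity of the loss in the input, which fails in deep networks. The class mean is also the wrong measure of strength there: a locally optimal network can rely on a mean-zero feature that is independent of the label (Proposition 4.3).

**The trained model.** Inequality (1) describes a single step. It does not describe the minimizers of the adversarial risk or the output of a training run.

This leads to the question we study:

> Which features does adversarial training remove from a deep network, and how many steps does it take?

Our contributions are the following.

*Expected SGD update.* Theorem 3.1 extends (1) to all weakly convex losses, with no independence assumption and any number of classes. For an arbitrary differentiable network it gives an exact identity. The only additional term is a curvature of the risk in the first-layer bias.

*Exact sparseness at every local minimizer.* Theorem 4.1 shows that weak features have zero first-layer weights at all local minimizers, however small the weight decay. Without weight decay, strictly weak features still have zero saliency in the adversarial loss. For a spherical two-class Gaussian mixture and any network with a linear skip connection, the features retained are exactly those with $|a_i|>\varepsilon$.

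*A guarantee for the whole run.* Theorem 5.1 shows that noisy SGD with batch size one prunes weak features in polynomially many steps, with all layers trained. It covers ReLU networks and does not require convergence to a minimizer.

The idea of comparing the first-layer gradient with the bias Hessian is due to Tsikouras et al. (2025). They used it for natural training of smooth networks on Gaussian directions that are independent of the label. We remove features that carry label information and that natural training can be shown to keep, and our objective is not differentiable. Section 6 gives a fuller comparison.

## 2. Setup and Assumptions

An example $(x,y)$ has $x\in\mathbb R^d$, $\mathbb E\|x\|^2<\infty$, and $y$ in a finite set. Unmarked norms are Euclidean or Frobenius. The parameters are $\theta=(W,b,v)\in\mathbb R^n$, where $W\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$ form the first layer and $v$ collects everything else. The loss is $\psi_y(Wx+b,v)$. The adversarial loss and risk are

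$$\Phi(\theta;x,y)=\max_{\|\delta\|_\infty\le\varepsilon}\psi_y\big(W(x+\delta)+b,v\big),\qquad R(\theta)=\mathbb E\,\Phi(\theta;x,y).$$

As in Chalasani et al., the adversary is exact and each step uses a fresh example. Fix a nonempty $S\subseteq[d]$. We write $W_i$ for column $i$ of $W$ and $W_S$ for the columns in $S$. Vectors in $\mathbb R^S$ are padded with zeros when added to $x$.

**Assumption NET-LIP.** Each $\psi_y$ is non-negative and locally Lipschitz. For some $K,L\ge1$, with $\Lambda(v)=K(1+\|v\|)^L$, we have $\psi_y(0,0)\le K$ and, almost everywhere,

$$\|\nabla_z\psi_y(z,v)\|\le\Lambda(v),\qquad \|\nabla_v\psi_y(z,v)\|\le\Lambda(v)(1+\|z\|).$$

We assume this throughout. It holds for feed-forward and residual networks of depth $L$ with Lipschitz activations, under the cross-entropy or hinge loss.

**Assumption FEAT-SCORE.** Given $(x_{S^c},y)$, the vector $x_S$ has a density $p\in W^{1,1}(\mathbb R^S)$, and $\mathbb E\|\nabla_{x_S}\log p\|<\infty$.

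This assumption involves no independence. Under it, for every $\theta$, the Lipschitz function $x_S\mapsto\Phi(\theta;x,y)$ is almost surely differentiable at the sampled point. We call $\Gamma_i=\partial\Phi/\partial x_i$ the *saliency* of feature $i\in S$.

### 2.1 The strength of a group of features

**Definition DENOISE.** Fix a positive semidefinite $\Sigma\in\mathbb R^{S\times S}$ with operator norm $\sigma^2$. The *denoised value* of $x_S$ is

$$s=x_S+\Sigma\,\nabla_{x_S}\log p(x_S\mid x_{S^c},y).$$

The group $S$ is *weak* if $|s_i|\le\varepsilon$ almost surely for all $i\in S$.

The matrix $\Sigma$ is a free parameter of the analysis. Here are three examples.

* **Signal plus noise.** Let $x_S=u+\xi$, where $\xi\sim N(0,\Sigma)$ is non-degenerate and independent of $(u,x_{S^c},y)$. Tweedie's formula (Efron, 2011) gives $s=\mathbb E[u\mid x,y]$. So $S$ is weak if $\|u\|_\infty\le\varepsilon$, however $u$ depends on the label and the other features. For $u_i=a_iy$ we get $|s_i|=|a_i|$, the strength in (1).
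* **Gaussian inputs with a nonlinear teacher.** If $x\sim N(0,I)$ and $\Sigma=I$, then $s_i=\partial_i\log\Pr(y\mid x)$. For logistic labels with logit $f^*$, the group is weak whenever $|\partial_if^*|\le\varepsilon$ for all $i\in S$.
* **Non-Gaussian features.** If $p\propto\exp\big(-\|x_S\|^2/(2\sigma^2)+f(x,y)\big)$ and $f$ is $(\varepsilon/\sigma^2)$-Lipschitz in each coordinate of $S$, then $S$ is weak with $\Sigma=\sigma^2I$.

We also need the *bias curvature*

$$H(\theta)=\operatorname{tr}\Big(\Sigma\,\nabla_u^2R(W,b+W_Su,v)\big|_{u=0}\Big).$$

Under FEAT-SCORE this Hessian exists at every $\theta$, even for ReLU networks (Lemma A.1).

## 3. Analysis of SGD Updates in Deep Networks

In this section only, each $\psi_y(\cdot,v)$ is differentiable or convex. Let $\delta^*$ be a worst-case perturbation, and let $\gamma$ be the gradient, or a subgradient, of $\psi_y(\cdot,v)$ at $W(x+\delta^*)+b$. Both are chosen measurably. The SGD update with unit learning rate is $\Delta W=-\gamma(x+\delta^*)^\top$. Put $\Gamma=W^\top\gamma$. Under FEAT-SCORE this agrees almost surely with the saliency defined above.

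**Theorem 3.1 (Expected SGD Update).** *Let $\theta$ be arbitrary.*

1. *Suppose $\kappa\ge0$ and each $\psi_y(\cdot,v)+\frac\kappa2\|\cdot\|^2$ is convex. For every data distribution, with $\bar x=\mathbb E[x_S\mid x_{S^c},y]$,*
$$\langle W_S,\mathbb E\Delta W_S\rangle\le-\sum_{i\in S}\mathbb E\big[\varepsilon|\Gamma_i|+\bar x_i\Gamma_i\big]+\kappa\,\mathbb E\|W_S(x_S-\bar x)\|^2.\tag{2}$$
2. *Under FEAT-SCORE, with no convexity assumption,*
$$\langle W_S,\mathbb E\Delta W_S\rangle=-\sum_{i\in S}\mathbb E\big[\varepsilon|\Gamma_i|+s_i\Gamma_i\big]-H(\theta).\tag{3}$$
*In particular, if $b$ is a local minimizer of $R(W,\cdot,v)$, the left side is at most $-\sum_{i\in S}\mathbb E[(\varepsilon-|s_i|)|\Gamma_i|]$.*

The proof is in Appendix B. Part 1 uses NET-LIP only to make the expectations finite. It contains (1), since in that setting $\kappa=0$, $\Gamma_i=-yg'w_i$ and $\bar x_i=a_iy$.

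Part 1 also covers softmax regression, where $\kappa=0$. If $S$ is conditionally independent of the other features, the right side of (2) is at most

$$-\sum_{i\in S}\Big(\varepsilon-\max_c\big|\mathbb E[x_i\mid y=c]\big|\Big)\mathbb E|\Gamma_i|.$$

The multi-class theorem of Chalasani et al. treats one-vs-all losses and needs a further distributional condition.

Part 2 says that the expected update can expand the weights of a weak group only while the risk has negative curvature in the bias. The next two sections show that this does not persist.

## 4. Feature Attribution at Local Minimizers

We allow weight decay and consider

$$U(\theta)=R(\theta)+\tfrac\lambda2\big(\|W\|^2+\|v\|^2\big)+\tfrac{\lambda_b}2\|b\|^2.$$

**Assumption BIAS-DECAY.** $0\le\lambda_b\le\lambda$ and $\lambda_b\sigma^2\le\lambda/2$.

Our remaining results bound the quantity

$$Q(\theta)=\sum_{i\in S}\mathbb E\big[(\varepsilon-|s_i|)\,|\Gamma_i|\big]+\tfrac\lambda2\|W_S\|^2.$$

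For a weak group all its terms are non-negative, and it measures how much the network uses the group.

**Theorem 4.1 (Local Minimizers Ignore Weak Features).** *Assume FEAT-SCORE and BIAS-DECAY. Every local minimizer $\theta$ of $U$ has $Q(\theta)\le0$. Moreover:*

1. *If $\lambda>0$, then*
$$\|W_S\|\le\frac{2\Lambda(v)}\lambda\,\mathbb E\big\|(|s|-\varepsilon)_+\big\|,$$
*with the threshold applied coordinatewise. In particular, $W_S=0$ if $S$ is weak.*
2. *Let $\lambda=0$. Suppose some matrix $M\in\mathbb R^{S\times S^c}$, with rows $M_i$, satisfies*
$$|s_i-M_ix_{S^c}|<\varepsilon(1-\|M_i\|_1)\quad\text{almost surely, for all }i\in S.$$
*Then $\Gamma_i=0$ almost surely for all $i\in S$.*

The inequality $Q\le0$ holds whether or not $S$ is weak. It implies that if the group has any saliency, then the saliency-weighted average of $|s_i|$ is at least $\varepsilon$.

Part 2 with $M=0$ shows that the adversary alone removes strictly weak features. Other choices of $M$ allow linear correlations with the remaining features. For example, let $x\mid y\sim N(\mu_y,\Omega^{-1})$, and take $S=\{i\}$, $\Sigma=1/\Omega_{ii}$ and $M_{ij}=-\Omega_{ij}/\Omega_{ii}$. Then feature $i$ has zero saliency at every local minimizer of $R$ whenever

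$$\max_y|(\Omega\mu_y)_i|<\varepsilon\Big(\Omega_{ii}-\sum_{j\ne i}|\Omega_{ij}|\Big).$$

Small weights give small attributions at every input.

**Lemma 4.2 (From Weights to Attributions).** *Let $F(x)=h(Wx+b)$ with $h$ being $\Lambda$-Lipschitz. Let $A_i(x,u)$ be the IG attribution, or the Shapley value, of feature $i$ relative to a baseline $u$. Then*
$$\sum_{i\in S}|A_i(x,u)|\le\Lambda\|W_S\|\,\|x_S-u_S\|.$$

Neither the threshold $\varepsilon$ nor the change in the notion of strength is an artifact of the proof.

**Proposition 4.3 (Sharpness).** *Let $y=\pm1$ and use the logistic loss.*

1. *Let $x=ya+\xi$ with $\xi\sim N(0,\sigma^2I)$ independent of $y$ and $\sigma>0$. Let the logit be $z_1+h(z_2,\dots,z_m,v)$, where $z=Wx+b$ and $h$ is any network. Assume BIAS-DECAY and $\lambda>0$. At every local minimizer of $U$,*
$$\{i:W_i\ne0\}=\{i:|a_i|>\varepsilon\}.$$
2. *For every $\varepsilon\in(0,1)$ there are a ReLU network with fixed later layers and a mean-zero feature with a smooth density, independent of $y$, with the following property. For all sufficiently small $\lambda,\lambda_b$, some local minimizer of $U$ gives that feature non-zero weight.*

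Taking $\varepsilon=0$ in part 1 shows that natural training with the same weight decay keeps every feature with $a_i\neq0$. The proofs for this section are in Appendix C.

## 5. Noisy SGD Prunes Weak Features in Polynomially Many Steps

The adversarial risk is typically non-differentiable at $W_S=0$. In a linear model, for instance, it involves $\varepsilon\|w\|_1$. Guarantees for escaping saddle points of smooth functions therefore do not turn Theorem 4.1 into a statement about training. We analyze the following iteration (Welling and Teh, 2011) directly:

$$\theta_{k+1}=\theta_k-\eta\Big[\nabla_\theta\Phi(\theta_k;x^{(k)},y^{(k)})+\nabla(U-R)(\theta_k)\Big]+\sqrt{2\eta\tau}\,Z_k.\tag{4}$$

The examples are independent, the $Z_k$ are independent standard Gaussian vectors, and $\nabla(U-R)$ is the weight-decay term. The initial point has any density that is bounded by $e^B$ and supported in $\{\|\theta\|\le B\}$. One example is the uniform law on a small cube around an arbitrary point.

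Every iterate has a density, so the gradient in (4) exists almost surely. If $\psi_y$ is differentiable, it is the usual back-propagated gradient at a worst-case example. For ReLU networks it means the gradient of $\Phi$ itself.

Define the problem size

$$\nu=2+n+K+B+\varepsilon+\sigma+\lambda+1/\lambda_b+\mathbb E\|x\|^2+\mathbb E\|s\|.$$

**Theorem 5.1 (Pruning by Noisy SGD).** *Assume FEAT-SCORE and BIAS-DECAY with $\lambda_b>0$. There are $c_1,c_2$, depending only on $L$, such that the following holds. Let $0<\tau\le1$, and let the number of steps $N$ and the step size $\eta$ satisfy*

$$T:=N\eta\ge(\nu/\tau)^{c_2},\qquad \eta\le T^{-20}.$$

*Draw $k$ uniformly from $\{0,\dots,N-1\}$. Then $\Pr(\|\theta_k\|>\nu^{c_1})\le\tau$ and*

$$\mathbb E\big[Q(\theta_k)\,\mathbf 1\{\|\theta_k\|\le\nu^{c_1}\}\big]\le2\tau m|S|.$$

The proof is in Appendix D. We have not optimized the exponents.

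Suppose $S$ is weak and $\beta\in(0,1)$. By Markov's inequality, with probability at least $1-\tau-\beta$ we have $\|\theta_k\|\le\nu^{c_1}$ and, at $\theta_k$,

$$\sum_{i\in S}\mathbb E\big[(\varepsilon-|s_i|)|\Gamma_i|\big]\le\frac{2\tau m|S|}\beta,\qquad \|W_S\|^2\le\frac{4\tau m|S|}{\lambda\beta}.$$

The first bound does not depend on $\lambda$.

Now let the explained output be $\Lambda(v)$-Lipschitz in the first-layer pre-activations, and take $\tau=\beta^3\nu^{-c}$ with $c=c(L)$ large. After $\operatorname{poly}(\nu/\beta)$ steps, Lemma 4.2 gives, with probability at least $1-2\beta$,

$$\sum_{i\in S}|A_i(x,u)|\le\beta\,\|x_S-u_S\|\qquad\text{for all inputs }x\text{ and baselines }u.$$

## 6. Related Work

**Sparseness from adversarial training.** Besides Chalasani et al. (2020), results for linear and generalized linear models include Tsipras et al. (2019), Ribeiro et al. (2023) and Xie and Huo (2024). The first of these shows that the optimal robust linear classifier ignores independent weak Gaussian features. Allen-Zhu and Li (2020) and Li and Li (2024) analyze adversarial training of two-layer networks on specific structured distributions. They also prove robustness guarantees, which we do not.

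Lunk et al. (2026) study global minimizers of a total-variation variant of adversarial training for two-layer ReLU networks. As width and sample size grow and $\varepsilon\to0$, they obtain an $\ell_1$ penalty on input gradients. They list deep networks and the original adversarial objective as open. Our results concern that objective at fixed $\varepsilon$ and fixed width, and they identify which features are removed.

**Irrelevant directions in natural training.** Mousavi-Hosseini et al. (2023) showed that strong weight decay removes label-independent Gaussian directions from two-layer networks. Tsikouras et al. (2025) obtained this at any depth and any positive weight decay, using Stein's lemma and second-order stationarity in the bias. They assume a Lipschitz gradient and Hessian, and then apply perturbed gradient descent. The case $\varepsilon=0$, $s=0$ of Theorem 4.1(1) recovers their conclusion for local minimizers. Lemma A.1 is their Stein identity with a general score. The adversary enters through Lemma A.2, whose term $\varepsilon|\Gamma_i|$ absorbs label signal, dependence and departures from Gaussianity.

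**Langevin dynamics.** The use of time-averaged entropy dissipation in place of mixing follows Balasubramanian et al. (2022). Bencheikh and Jourdain (2022) proved total-variation convergence of the Euler scheme for bounded measurable drift. Lemma D.2 is a cruder estimate of the same kind. We prove it because we need stochastic gradients and polynomial constants.

## 7. Conclusion

The shrinkage found by Chalasani et al. in 1-layer models persists at every depth once strength is measured by the denoised feature. It gives exact sparseness at all local minimizers and approximate sparseness after polynomially many steps of noisy SGD.

Several limits remain. Our inequalities hold for all distributions with an integrable score, but an exactly weak group has Gaussian-like tails when $\Sigma$ is non-singular. The step count treats the inner maximization as an oracle, and its degree grows with depth. We do not cover convolutional first layers, or full runs of SGD without injected noise.

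## Appendix A. Two Lemmas on the Adversarial Risk

Both lemmas assume FEAT-SCORE and hold at every $\theta$.

**Lemma A.1 (Bias curvature).** *The map $u\mapsto R(W,b+W_Su,v)$ is $C^2$ on $\mathbb R^S$, and*
$$H(\theta)=\sum_{i\in S}\mathbb E[(x_i-s_i)\Gamma_i].$$

*Proof.* Adding $W_Su$ to $b$ has the same effect as adding $u$ to $x_S$. Condition on $(x_{S^c},y)$ and write $F(x_S)=\Phi(\theta;x,y)$. This function is $\Lambda(v)\|W_S\|$-Lipschitz. The convolution $u\mapsto\int F(x_S+u)p(x_S)\,dx_S$ has gradient and Hessian

$$\int\nabla F(x_S)\,p(x_S-u)\,dx_S,\qquad-\int\nabla F(x_S)\,\nabla p(x_S-u)^\top dx_S.$$

The Hessian is continuous because translation is continuous in $L^1$. It is bounded by $\Lambda(v)\|W_S\|\int\|\nabla p\|$. Since $\nabla p=0$ almost everywhere on $\{p=0\}$, we have $\mathbb E\int\|\nabla p\|=\mathbb E\|\nabla\log p\|<\infty$. We may therefore average over $(x_{S^c},y)$ by dominated convergence. At $u=0$ this gives $H=-\mathbb E\langle\Gamma_S,\Sigma\nabla\log p\rangle=\mathbb E\langle\Gamma_S,x_S-s\rangle$. ∎

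**Lemma A.2 (Shrinking the weights of $S$).** *Let $M\in\mathbb R^{S\times S^c}$ satisfy $\varepsilon_i:=\varepsilon(1-\|M_i\|_1)\ge0$ for all $i\in S$. Obtain $\theta^t$ from $\theta$ by replacing $W_S$ with $(1-t)W_S$ and $W_{S^c}$ with $W_{S^c}+tW_SM$. Then*

$$\limsup_{t\downarrow0}\frac{R(\theta^t)-R(\theta)}t\le-\sum_{i\in S}\mathbb E\big[(\varepsilon_i-|s_i-M_ix_{S^c}|)\,|\Gamma_i|\big]-H(\theta).$$

*Proof.* Let $0<t<1$ and $\|\delta\|_\infty\le\varepsilon$. The pre-activations of $\theta^t$ at $x+\delta$ equal those of $\theta$ at $x-t(x_S-Mx_{S^c})+\delta'$, where

$$\delta'_{S^c}=\delta_{S^c},\qquad\delta'_S=(1-t)\delta_S+tM\delta_{S^c}.$$

For $i\in S$ we have $|\delta'_i|\le\varepsilon-t\varepsilon_i$. Define $e\in\mathbb R^S$ by $e_i=\varepsilon_i\operatorname{sgn}\Gamma_i$. Then $\|\delta'+te\|_\infty\le\varepsilon$, so maximizing over $\delta$ gives

$$\Phi(\theta^t;x,y)\le\Phi\big(\theta;\,x-t(x_S-Mx_{S^c}+e),\,y\big).$$

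The right side equals $\Phi(\theta;x,y)$ at $t=0$. Almost surely its derivative there is

$$-\sum_{i\in S}\big[(x_i-M_ix_{S^c})\Gamma_i+\varepsilon_i|\Gamma_i|\big].$$

Its difference quotients are bounded by a constant times $1+\|x\|$. Take expectations by dominated convergence and apply Lemma A.1. ∎

We record the consequence for $U$. Put $\mathsf A=W_S\Sigma W_S^\top$ and $H_U=H+\lambda_b\operatorname{tr}\mathsf A$, which is the bias curvature with $U$ in place of $R$. For $M=0$, the penalty has derivative $-\lambda\|W_S\|^2$ along $\theta^t$ at $t=0$. BIAS-DECAY gives $\lambda_b\operatorname{tr}\mathsf A\le\frac\lambda2\|W_S\|^2$. Hence

$$\limsup_{t\downarrow0}\frac{U(\theta^t)-U(\theta)}t\le-Q(\theta)-H_U(\theta).\tag{5}$$

## Appendix B. Proof of Theorem 3.1

Write $z=Wx+b$ and $z^*=z+W\delta^*$, and suppress $v$. Let $\Psi_y(z)=\max_{\|\delta\|_\infty\le\varepsilon}\psi_y(z+W\delta)$. In both the differentiable and the convex case,

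$$\psi_y(z^*+u)\ge\psi_y(z^*)+\langle\gamma,u\rangle-o(\|u\|).\tag{6}$$

Take $u=tW(\delta-\delta^*)$ with $\|\delta\|_\infty\le\varepsilon$ and let $t\downarrow0$. Maximality of $\delta^*$ gives $\langle\Gamma,\delta-\delta^*\rangle\le0$ for all such $\delta$. Thus $\Gamma_i\delta_i^*=\varepsilon|\Gamma_i|$ for every $i$, and

$$\langle W_S,\Delta W_S\rangle=-\sum_{i\in S}\big(\varepsilon|\Gamma_i|+x_i\Gamma_i\big).\tag{7}$$

Keeping $\delta^*$ fixed in (6) also gives

$$\Psi_y(z+u)\ge\Psi_y(z)+\langle\gamma,u\rangle-o(\|u\|).\tag{8}$$

*Part 1.* Under weak convexity, (6) and (8) hold with $\frac\kappa2\|u\|^2$ in place of $o(\|u\|)$. Let $\zeta=W_S(x_S-\bar x)$ and $z^0=z-\zeta=\mathbb E[z\mid x_{S^c},y]$. Taking $u=-\zeta$ gives

$$\langle\gamma,\zeta\rangle\ge\Psi_y(z)-\Psi_y(z^0)-\tfrac\kappa2\|\zeta\|^2.$$

The function $\Psi_y+\frac\kappa2\|\cdot-z^0\|^2$ is a maximum of convex functions. Jensen's inequality, conditionally on $(x_{S^c},y)$, yields $\mathbb E\Psi_y(z)+\frac\kappa2\mathbb E\|\zeta\|^2\ge\mathbb E\Psi_y(z^0)$. Therefore

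$$\sum_{i\in S}\mathbb E[(x_i-\bar x_i)\Gamma_i]=\mathbb E\langle\gamma,\zeta\rangle\ge-\kappa\,\mathbb E\|\zeta\|^2.$$

Together with (7) this proves (2).

*Part 2.* Wherever $\Phi$ is differentiable in $x_S$, inequality (8) forces $\nabla_{x_S}\Phi=W_S^\top\gamma$. The two definitions of $\Gamma_S$ thus agree almost surely, and (3) follows from (7) and Lemma A.1. If $b$ is a local minimizer, the Hessian defining $H$ is positive semidefinite, so $H\ge0$. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 4.1.** The $C^2$ function $u\mapsto U(W,b+W_Su,v)$ has a local minimum at $0$, so $H_U\ge0$. The left side of (5) is also non-negative. Hence $Q\le0$.

Since $\|\Gamma_S\|\le\Lambda(v)\|W_S\|$, it follows that

$$\tfrac\lambda2\|W_S\|^2\le\sum_{i\in S}\mathbb E\big[(|s_i|-\varepsilon)_+|\Gamma_i|\big]\le\Lambda(v)\|W_S\|\,\mathbb E\|(|s|-\varepsilon)_+\|.$$

This proves part 1.

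In part 2 we have $U=R$ and $H\ge0$. Lemma A.2 and local minimality give $\sum_{i\in S}\mathbb E[(\varepsilon_i-|s_i-M_ix_{S^c}|)|\Gamma_i|]\le0$. The coefficient of each $|\Gamma_i|$ is almost surely positive, so $\Gamma_i=0$ almost surely. ∎

**Proof of Lemma 4.2.** The function $F$ is $\Lambda\|W_i\|$-Lipschitz in coordinate $i$. The IG attribution averages $(x_i-u_i)\partial_iF$ along a segment. The Shapley value averages changes in $F$ caused by replacing $u_i$ with $x_i$. In both cases $|A_i|\le\Lambda\|W_i\||x_i-u_i|$. Sum over $S$ and use Cauchy–Schwarz. ∎

**Proof of Proposition 4.3.** Let $g(t)=\log(1+e^t)$.

*Part 1.* If $|a_i|\le\varepsilon$, then $\{i\}$ is weak and $W_i=0$ by Theorem 4.1.

Suppose $|a_i|>\varepsilon$ and $W_i=0$. The worst-case margin $D$ is then a function of $y$ and the other features, and $\xi_i$ is independent of $(D,y)$. Setting $W_{1i}=t\operatorname{sgn}a_i$ with $t>0$ changes the worst-case margin to

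$$D+t\big(|a_i|-\varepsilon+y\xi_i\operatorname{sgn}a_i\big).$$

The right derivative of the risk at $t=0$ is $-(|a_i|-\varepsilon)\,\mathbb Eg'(-D)<0$, while the penalty grows by $\lambda t^2/2$. So the point is not a local minimizer.

*Part 2.* Take $d=m=1$ and the logit $-\big||wx+b|-1\big|$. First let $x$ be uniform on $\{\pm1\}$, let $y\equiv1$, and use no weight decay. Near $(w,b)=(1,0)$, convexity and monotonicity of $g$ give

$$R(w,b)=\tfrac12\sum_\pm g\big(|w-1\pm b|+\varepsilon w\big)\ge g\big(\varepsilon+(1-\varepsilon)\max\{|w-1|,|b|\}\big).$$

Since $R(1,0)=g(\varepsilon)$, the point $(1,0)$ is a strict local minimizer.

Now add small Gaussian noise to $x$, flip $y$ independently with small probability, and add small weight decay. On a small closed disc around $(1,0)$, the objective changes by an arbitrarily small amount, uniformly. Its minimum over the disc is therefore still attained in the interior, where $w\ne0$. ∎

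## Appendix D. Proof of Theorem 5.1

We show that $Q$ is small on average under any density with small probability flux. We then show that the continuous-time Langevin flow has small flux on average over time, and that (4) stays close to this flow. In this appendix $\|\cdot\|_1$ is the $L^1(\mathbb R^n)$ norm.

### D.1 Small flux implies small $Q$

**Lemma D.1.** *Let $U$ be $G$-Lipschitz on the ball $\{\|\theta\|\le r\}$. Let $\phi\in W^{1,1}(\mathbb R^n)$ be non-negative and compactly supported in the interior of this ball. Put $J=\tau\nabla\phi+\phi\nabla U$. Then*

$$\int Q\phi\le\tau m|S|\int\phi+\big(r+\sigma^2r^2G/\tau\big)\|J\|_1.$$

*Proof.* Wherever $U$ is differentiable, and so almost everywhere, (5) reads

$$Q\le\langle W_S,\nabla_{W_S}U\rangle-H_U.$$

For the first term, substitute $\phi\nabla U=J-\tau\nabla\phi$ and integrate by parts:

$$\int\langle W_S,\nabla_{W_S}U\rangle\phi=\int\langle W_S,J_{W_S}\rangle+\tau m|S|\int\phi\le r\|J\|_1+\tau m|S|\int\phi.$$

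The term $H_U$ is the sum of the second derivatives of $U$ in the bias directions given by the columns of $W_S\Sigma^{1/2}$. These directions do not depend on $b$. By Lemma A.1 and its proof, $U$ is $C^2$ along each line in such a direction, and its second derivative is locally bounded in $\theta$. Integrating by parts along these lines gives

$$-\int H_U\phi=\int\langle\mathsf A\nabla_bU,\nabla_b\phi\rangle=\frac1\tau\int\langle\mathsf A\nabla_bU,J_b\rangle-\frac1\tau\int\langle\mathsf A\nabla_bU,\nabla_bU\rangle\phi.$$

The first equality holds for smooth $\phi$ and extends by approximation in $W^{1,1}$. Since $0\preceq\mathsf A\preceq\sigma^2r^2I$, the right side is at most $\sigma^2r^2G\|J\|_1/\tau$. ∎

### D.2 The Langevin flow of a Lipschitz potential

Let $V:\mathbb R^n\to\mathbb R$ be $G$-Lipschitz, and suppose $\pi\propto e^{-V/\tau}$ is a probability density. We use the following standard facts on Dirichlet forms (Davies, 1989, Chapter 1).

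The closed form $\tau\int\|\nabla h\|^2\pi$, with domain the weighted Sobolev space $H^1(\pi)$, generates a strongly continuous self-adjoint semigroup $h_0\mapsto h_t$ on $L^2(\pi)$. The semigroup preserves positivity and constants, and it is a contraction on $L^1(\pi)$ and on $L^\infty$. For $t>0$, the curve $h_t$ is $C^1$ in $H^1(\pi)$ and

$$\frac d{dt}\int fh_t\,\pi=-\tau\int\langle\nabla f,\nabla h_t\rangle\,\pi\qquad\text{for all }f\in H^1(\pi).\tag{9}$$

We call $\rho_t=h_t\pi$ the *flow* started at the probability density $\rho_0=h_0\pi$. It is a contraction in $L^1(\mathbb R^n)$.

Suppose $h_0$ is bounded. Then $\rho_t\in W^{1,1}$ for $t>0$, and its flux is $J_t=\tau\nabla\rho_t+\rho_t\nabla V=\tau\pi\nabla h_t$. By (9), Cauchy–Schwarz and $\int(1+h_t)\pi=2$,

$$\frac d{dt}\int(1+h_t)\log(1+h_t)\,\pi=-\tau\int\frac{\|\nabla h_t\|^2}{1+h_t}\,\pi\le-\frac{\|J_t\|_1^2}{2\tau}.$$

The integral on the left is non-negative and starts at no more than $2\log(1+\|h_0\|_\infty)$. Therefore

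$$\frac1T\int_0^T\|J_t\|_1\,dt\le2\sqrt{\tau\log(1+\|h_0\|_\infty)/T}.\tag{10}$$

Let $\mathsf P_t$ be convolution with the density $\varphi_t$ of $N(0,2\tau tI)$, and let $\mathsf D_t\rho=\operatorname{div}\mathsf P_t(\rho\nabla V)$. For $f\in C_c^\infty$, equation (9) gives

$$\frac d{dt'}\int(\mathsf P_{t-t'}f)\rho_{t'}=-\int\langle\nabla\mathsf P_{t-t'}f,\nabla V\rangle\rho_{t'}=\int f\,\mathsf D_{t-t'}\rho_{t'}.$$

Integrating in $t'$ yields Duhamel's formula

$$\rho_t=\mathsf P_t\rho_0+\int_0^t\mathsf D_{t-t'}\rho_{t'}\,dt'.\tag{11}$$

The operator norm of $\mathsf D_t$ on $L^1$ is at most $G/\sqrt{2\tau t}$. So (11) extends by continuity to every initial density.

### D.3 Discretization

**Lemma D.2.** *Let $\vartheta_{k+1}=\vartheta_k-\eta g_k+\sqrt{2\eta\tau}Z_k$, where $Z_k$ is standard Gaussian and independent of $(\vartheta_k,g_k)$. Assume $\mathbb E[g_k\mid\vartheta_k]=\nabla V(\vartheta_k)$ and $\mathbb E\|g_k\|^2\le G^2$. Let $q_k$ be the density of $\vartheta_k$, let $\rho_0=q_0$, and let $T=N\eta\ge\tau/G^2$. Put $\bar q=\frac1N\sum_{k<N}q_k$ and $\bar\rho=\frac1T\int_0^T\rho_t\,dt$. For an absolute constant $C$,*

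$$\max_{k\le N}\|q_k-\rho_{k\eta}\|_1+\|\bar q-\bar\rho\|_1\le C\,\frac{G^2T}\tau\Big(\frac{nG^2\eta}\tau\Big)^{1/4}.$$

*Proof.* Rescaling space by $G/\tau$, time by $G^2/\tau$ and $V$ by $1/\tau$, we may assume $G=\tau=1$. Put $\omega=(n\eta)^{1/4}$. The claim is trivial unless $\eta\le1/16$, which we now assume.

The Gaussian density satisfies $\|\partial_u^2\varphi_t\|_1\le\|u\|^2/t$ in each direction $u$, and hence $\|\partial_t\varphi_t\|_1\le n/t$. For $0\le a\le\eta$, the operator norms on $L^1$ therefore obey

$$\|\mathsf P_{t+a}-\mathsf P_t\|\le\min\{2,na/t\}\le2\omega t^{-1/4},$$

$$\|\mathsf D_{t+a}-\mathsf D_t\|=\|(\mathsf P_{t/2+a}-\mathsf P_{t/2})\mathsf D_{t/2}\|\le C\omega t^{-3/4}.\tag{12}$$

Inserting these in (11) gives $\|\rho_{t+a}-\rho_t\|_1\le C\omega t^{-1/4}$ for $0<t\le1$. By contraction the bound $C\omega$ holds for $t\ge1$. With $\underline t=\eta\lfloor t/\eta\rfloor$, it follows that

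$$\|\rho_t-\rho_{\underline t}\|_1\le C\omega(1+t^{-1/4})\qquad(t>0).\tag{13}$$

Here we used $\underline t\ge t/2$ for $t\ge\eta$. For $t<\eta$ the bound is trivial.

Fix $k$ with $t=k\eta\le1/8$. In (11), replace $\mathsf D_{t-t'}\rho_{t'}$ by $\mathsf D_{t-\underline{t'}}\rho_{\underline{t'}}$. By (12) and (13), the error is at most

$$C\omega\int_0^t\big[(t-t')^{-3/4}+(t-t')^{-1/2}(t')^{-1/4}\big]dt'\le C\omega.$$

So, in $L^1$,

$$\rho_{k\eta}=\mathsf P_{k\eta}q_0+\eta\sum_{j<k}\mathsf D_{(k-j)\eta}\rho_{j\eta}+O(\omega).\tag{14}$$

For the chain, $\mathsf P_{(k-j-1)\eta}q_{j+1}=\mathbb E\,\varphi_{(k-j)\eta}(\cdot-\vartheta_j+\eta g_j)$. By Taylor's formula this equals

$$\mathsf P_{(k-j)\eta}q_j+\eta\,\mathsf D_{(k-j)\eta}q_j$$

up to an $L^1$ error of at most $\eta/(k-j)$. Summing over $j<k$, the errors total at most $\eta\log(e/\eta)\le C\omega$. Hence (14) also holds with $q_k,q_j$ in place of $\rho_{k\eta},\rho_{j\eta}$.

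Subtracting the two versions, $e_k=\|q_k-\rho_{k\eta}\|_1$ satisfies

$$e_k\le C\omega+\sum_{j<k}\frac{\eta\,e_j}{\sqrt{2(k-j)\eta}}\le C\omega+\tfrac12\max_{j<k}e_j.$$

Thus $e_k\le2C\omega$ whenever $k\eta\le1/8$.

This estimate holds for every initial density. Apply it on consecutive windows of $\lfloor1/(8\eta)\rfloor$ steps, restarting the flow from the chain's density each time. There are at most $16T+1$ windows, and the errors add because the flow is a contraction. Hence $e_k\le CT\omega$ for all $k\le N$. Averaging over $k$ and using (13) bounds $\|\bar q-\bar\rho\|_1$. ∎

### D.4 Completing the proof

Below, $C$ denotes constants that depend only on $L$. We write $\tilde O(a)$ for a quantity bounded in absolute value by $(\nu\tau^{-1}\log T)^Ca$.

**Step 1: Truncation.** Let $X=1+\|x\|+\varepsilon\sqrt d$. By NET-LIP, $\Phi(\cdot;x,y)$ is $2K(1+r)^{L+1}X$-Lipschitz on the ball of radius $r$. By Rademacher's theorem, Fubini's theorem and dominated convergence, $\mathbb E\nabla_\theta\Phi=\nabla R$ at almost every $\theta$.

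For $r\ge B$, let $\Pi$ be the projection onto this ball and set

$$V(\theta)=U(\Pi\theta)+\|\theta-\Pi\theta\|.$$

Choose $G=(\nu(1+r))^C$ so that $V$ is $G$-Lipschitz and the bracket in (4) has second moment at most $G^2$ inside the ball. Since $U\ge\frac{\lambda_b}2\|\theta\|^2$, we have $V(\theta)\ge\|\theta\|-1/(2\lambda_b)$.

Let $\rho_t$ be the flow of $V$ started at the density of $\theta_0$. On the support of $\rho_0$ we have $V=U\le\nu^C$. Also $\int e^{-\|\theta\|/(2\tau)}d\theta\le(4\sqrt n)^n$. These facts and the $L^\infty$ contraction give

$$\log(1+\|h_0\|_\infty)\le\nu^C/\tau,\qquad\rho_t\le\|h_0\|_\infty\pi\le e^{(\nu^C-\|\theta\|)/\tau}.$$

Integrating the second bound and enlarging $C$, we obtain

$$\rho_t\{\|\theta\|\ge\nu^C+a\}\le e^{-(a+2)/(2\tau)}\le\tau e^{-a/2}\qquad(a,t\ge0).\tag{15}$$

The constants here do not depend on $r$.

We also have $|Q(\theta)|\le\nu^C(1+\|\theta\|)^{L+1}$. By (15), we can fix $c_1=c_1(L)\ge1$ so that $r_1=\nu^{c_1}$ exceeds the term $\nu^C$ in (15) and

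$$\int_{\|\theta\|>r_1}(1+|Q|)\rho_t\le\tau/4\qquad\text{for all }t.\tag{16}$$

Now choose $r=r_1+8\log T+2$. Then $r$ and $G$ are $\tilde O(1)$, and $\rho_t\{\|\theta\|\ge r-2\}\le T^{-4}$.

**Step 2: The flow.** Let $\chi:\mathbb R^n\to[0,1]$ be 1-Lipschitz, equal to 1 for $\|\theta\|\le r-2$ and to 0 for $\|\theta\|\ge r-1$. The flux of $\phi=\chi\bar\rho$ is

$$J=\chi\cdot\frac1T\int_0^TJ_t\,dt+\tau\bar\rho\,\nabla\chi.$$

By (10) and the choice of $r$, we have $\|J\|_1=\tilde O(T^{-1/2})$. Lemma D.1 and (16) give

$$\int_{\|\theta\|\le r_1}Q\bar\rho\le\tau m|S|+\tau/4+\tilde O(T^{-1/2}).\tag{17}$$

**Step 3: The iterates.** Define $\vartheta_k$ by (4), using the same randomness, except that the bracket is replaced by $\nabla V(\vartheta_k)$ when $\|\vartheta_k\|\ge r$. Lemma D.2 applies to this chain. Since $\eta\le T^{-20}$, its error is $\tilde O(T\eta^{1/4})=\tilde O(T^{-4})$.

The chains $\vartheta_k$ and $\theta_k$ agree until they leave the open ball of radius $r$. To bound the probability of leaving, split the run into at most $T^3+1$ blocks of at most $\lceil T^{-2}/\eta\rceil$ steps. Each block has duration $\Delta\le2T^{-2}$. An exit during a block requires one of three events.

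* The block starts at norm at least $r-2$. By Step 1 and Lemma D.2, this has probability $\tilde O(T^{-4})$.
* The sum of $\eta\|g_k\|$ over the block is at least 1. By the second-moment bound, this has probability at most $\Delta^2G^2$.
* Some partial sum of the Gaussian increments in the block has norm at least 1. By Doob's inequality for the fourth moment, this has probability at most $12n^2\tau^2\Delta^2$.

Each probability is $\tilde O(T^{-4})$, so the two chains agree throughout except with probability $\tilde O(1/T)$. For uniform $k$, the law of $\theta_k$ is therefore within $\tilde O(1/T)$ of $\bar\rho$ in total variation.

On the ball of radius $r_1$ we have $|Q|=\tilde O(1)$. Thus (16) and (17) give

$$\Pr(\|\theta_k\|>r_1)\le\tau/4+\tilde O(1/T),$$

$$\mathbb E\big[Q(\theta_k)\mathbf 1\{\|\theta_k\|\le r_1\}\big]\le\tau m|S|+\tau/4+\tilde O(T^{-1/2}).$$

If $c_2=c_2(L)$ is large enough, both error terms are at most $\tau/2$ for every $T\ge(\nu/\tau)^{c_2}$. Since $m|S|\ge1$, the theorem follows. ∎
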